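# The Minimax Risk of Top-$k$ Label Ranking Is a $k$-Set Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label ranking consists in learning, from multiclass data, to sort $K$ labels by their posterior probabilities. Under a noise condition with exponent $\alpha$ on each pair of labels, Clémençon and Vogel (2020) bounded the excess top-$k$ risk of the One-Versus-One (OVO) method by a multiple of $\binom Kk k(K-k)(\log n/n)^{\alpha/(2-\alpha)}$. We determine how far this bound can be lowered when the input is real and each optimal duel changes sign at most $s$ times. The minimax rate is $\Lambda_s(K,k)\,k^{-(1-\alpha)/(2-\alpha)}n^{-1/(2-\alpha)}$, where $\Lambda_s(K,k)$ is the maximal complexity of the $k$-level of $K$ curves that cross pairwise at most $s$ times. This holds up to constants if $\alpha>1/2$ or $k$ is bounded, and up to a factor $\sqrt{\log k}$ otherwise. For decision stumps, finding the optimal dependence on $K$ and $k$ is therefore equivalent to the $k$-set problem for pseudolines. For multiclass classification with three sign changes per duel, the minimax risk is proportional to $K$ times the inverse Ackermann function of $K$. We also show that the $k$-set number is, up to a factor $\log K$, the worst-case factor by which OVO voting amplifies the regrets of decision stumps.

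## 1 INTRODUCTION

Consider a random pair $(X,Y)$ with law $P$, where $Y\in\mathcal Y=\{1,\dots,K\}$ and $K\ge3$. Write $\eta_l(x)=\mathbb P\{Y=l\mid X=x\}$. The target in *label ranking* is the permutation $\sigma^*_x$ that sorts the $\eta_l(x)$ in decreasing order, and the data are $n$ independent copies of $(X,Y)$. A ranking is often judged by the set $S(x)$ of its first $k$ labels, through the top-$k$ risk
$$W_k(S)=\mathbb P\{Y\notin S(X)\}.$$
Its minimum $W_k^*$ is attained by the set $S^*(x)$ of the $k$ likeliest labels. The case $k=1$ is multiclass classification.

Clémençon and Vogel (2020) study the OVO method, which fits one binary classifier to each pair of labels and ranks the labels by their number of victories. They assume a VC class of classifiers, a Mammen–Tsybakov condition with parameters $(\alpha,B)$ for each pair, and $\eta_l+\eta_m>\varepsilon$ for all $l\ne m$. In the absence of bias, their Proposition 12 bounds the excess top-$k$ risk by a quantity of order
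$$\binom Kk\,k(K-k)\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2-\alpha}},\tag{1}$$
multiplied by a power of $1/\varepsilon>K/2$. They give no lower bound.

One might expect the optimal factor in (1) to be a count of labels or of duels. We show that it is an extremal function from discrete geometry, even for the decision stumps used in their simulations. Suppose that $X$ is real and that each $\eta_l-\eta_m$ changes sign at most $s$ times. The minimax excess risk is then of order
$$\Lambda_s(K,k)\,\Big(\frac Bk\Big)^{\frac{1-\alpha}{2-\alpha}}\,n^{-\frac1{2-\alpha}},$$
with a gap of at most $\sqrt{1+\log k}$ when $\alpha\le1/2$. The main difficulty is the upper bound. The function $\Lambda_s$ has no known formula in general, and where it is known, a single stray factor $\log K$ would hide its nonlinear part.

Fotakis et al. (2022) extended the upper bounds of Clémençon and Vogel to incomplete rankings. Daniely et al. (2012) showed that OVO classifiers built on halfspaces form a class whose dimension is quadratic in $K$, up to logarithms. Their lower bound concerns learning against that whole class, whose duels may contain cycles. Here the competitor is the Bayes rule, whose duels are transitive. Pabbaraju (2026) bounds the sample complexity of multiclass and list learning in terms of dimensions of a given class, without pairwise noise conditions. Hanneke et al. (2026) removed the logarithm from the binary rate under Tsybakov noise by partitioning the space according to the noise level, a device that we also use. We know of no earlier work identifying a minimax classification risk with a $k$-set or Davenport–Schinzel number.

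Section 2 sets out notation and the combinatorial background. Section 3 states the lower bound, the matching upper bound and the result on OVO. Section 4 concludes, and the Appendix contains the proofs.

## 2 PRELIMINARIES

Throughout, $1\le k\le K/2$, $s\ge1$, $\alpha\in(0,1)$ and $B>1$. We set
$$\gamma=\frac{\alpha}{1-\alpha},\qquad \kappa=\frac1{2-\alpha},\qquad\text{so that}\qquad 1-\kappa=\frac1{2+\gamma}.$$
The letters $c,C$ denote positive constants that depend at most on $\alpha$ and may change from line to line.

### 2.1 Top-$k$ Risk and Pairwise Duels

Let $\eta_{(1)}>\dots>\eta_{(K)}$ be the sorted posterior probabilities, and let $\theta=(\eta_{(k)}+\eta_{(k+1)})/2$, so that $0<\theta\le1/k$. Since $S(x)$ and $S^*(x)$ have the same size, the excess risk is
$$\mathcal E(S):=W_k(S)-W^*_k=\mathbb E\sum_{l\in S(X)\triangle S^*(X)}|\eta_l(X)-\theta(X)|.\tag{2}$$

A *duel* $g_{l,m}$ designates a winner in $\{l,m\}$ at each $x$. The optimal duel $g^*_{l,m}$ picks the likelier label. The *gap* of the pair and the *regret* of the duel are
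$$\Delta_{l,m}=\frac{|\eta_l-\eta_m|}{\eta_l+\eta_m},\qquad R_{l,m}=\mathbb E\big[|\eta_l(X)-\eta_m(X)|\,\mathbb I\{g_{l,m}(X)\ne g^*_{l,m}(X)\}\big].$$
Thus $R_{l,m}$ is the excess risk in the binary subproblem, multiplied by $\mathbb P\{Y\in\{l,m\}\}$.

The *OVO list* $S^{\rm ovo}(x)$ consists of $k$ labels with the fewest defeats at $x$, with ties broken arbitrarily. A duel on $\mathbb R$ is a *stump* if each of its two labels wins on a half-line. We count $\emptyset$ and $\mathbb R$ as half-lines.

### 2.2 Levels in Sequences of Permutations

A *swap at level $j$* exchanges the labels of ranks $j$ and $j+1$ in a ranking. An *$s$-sequence* is a sequence of rankings of $\mathcal Y$, each obtained from the previous one by a swap, in which no pair of labels is swapped more than $s$ times. We write $e_j$ for its number of swaps at level $j$, with $e_j=0$ if $j\le 0$ or $j\ge K$. Define
$$\Lambda=\Lambda_s(K,k)=\max e_k,$$
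where the maximum is over all $s$-sequences. By swapping one pair repeatedly, or by moving each label in turn to the top, one gets
$$\Lambda\ge s,\qquad \Lambda\ge K-k\ge K/2\ge k.\tag{3}$$

**The first level.** A Davenport–Schinzel sequence of order $s$ is a word with no two equal consecutive letters and no alternating subsequence $abab\cdots$ of length $s+2$. Let $\lambda_s(K)$ be the maximal length of such a word on $K$ letters. The classical correspondence with envelopes of curves (Sharir and Agarwal, 1995) reads
$$\Lambda_s(K,1)=\lambda_s(K)-1.\tag{4}$$
We recall its proof in the Appendix. Let $\mathsf a$ denote the inverse Ackermann function. Then $\lambda_1(K)=K$, $\lambda_2(K)=2K-1$, and
$$\lambda_3(K)\asymp K\mathsf a(K),\qquad \lambda_4(K)\asymp K2^{\mathsf a(K)},\qquad \lambda_5(K)\asymp K\mathsf a(K)2^{\mathsf a(K)}.\tag{5}$$
These three estimates are due to Hart and Sharir (1986), Agarwal et al. (1989) and Pettie (2015), respectively.

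**One crossing per pair.** The $1$-sequences encode arrangements of $K$ pseudolines. The number $\Lambda_1(K,k)$ is the largest possible number of vertices lying below exactly $k-1$ of the pseudolines. Finding its order of growth is the *$k$-set problem* for pseudolines. It is known that
$$cK e^{c\sqrt{\log k}}\le\Lambda_1(K,k)\le CKk^{1/3}.\tag{6}$$
The lower bound is due to Tóth (2001). The upper bound is due to Dey (1998) for lines and to Tamaki and Tokuyama (2003) for pseudolines. A recent power saving for halving lines (OpenAI, 2026) is stated for straight lines, and we do not use it.

## 3 LABEL RANKING AND $k$-SETS

### 3.1 A Minimax Lower Bound

Let $\mathcal P$ be the set of laws on $\mathbb R\times\mathcal Y$ that satisfy the next two conditions.

**Assumption 1.** *There is a Borel set $\mathcal X$ with $\mathbb P\{X\in\mathcal X\}=1$ on which, for all $l\ne m$, the function $\eta_l-\eta_m$ does not vanish and changes sign at most $s$ times.*

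**Assumption 2.** *For all $l\neq m$ and $t\ge0$, we have $\mathbb P\{\Delta_{l,m}(X)<t\}\le Bt^\gamma$.*

Assumption 2 is the noise condition of Clémençon and Vogel (2020). Assumption 1 makes their bias term vanish for the class of classifiers with at most $s$ sign changes, which has VC dimension $s+1$.

We study
$$\mathfrak M_n=\inf_{\widehat S}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(\widehat S),$$
where the infimum is over all learning procedures that output lists of $k$ labels. Put
$$\bar B=\max\{B,(4K)^\gamma\},\qquad n_0=k(\Lambda\bar B)^{1+2/\gamma}.$$
Since $\Lambda\le s\binom K2$, the threshold $n_0$ is at most polynomial in $K$.

**Theorem 3.** *For all $n\ge n_0$,*
$$\mathfrak M_n\ \ge\ \frac{\Lambda_s(K,k)}{32}\Big(\frac{B}{sk}\Big)^{1-\kappa}n^{-\kappa}.$$
*The bound already holds over laws for which $X$ is uniform on $[0,1)$ and $\eta_l+\eta_m>\varepsilon$ for all $l\ne m$, where $\varepsilon>0$ does not depend on $n$. If $B\ge(4K)^\gamma$, one may take $\varepsilon=1/(6K)$.*

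No law allows $\varepsilon\ge2/K$. The last statement therefore covers the strongest form of that assumption, up to a constant.

**Remark 4** (On the full ranking). The same construction shows that, for $n$ large enough, every ranking procedure satisfies
$$\sup_{P\in\mathcal P}\mathbb P\{\widehat\sigma_X\ne\sigma^*_X\}\ge\frac B4\binom K2\Big(\frac{sK}{32nB}\Big)^{\frac{\alpha}{2-\alpha}}.$$
So the exponent of $n$ in Theorem 10 of Clémençon and Vogel (2020), which concerns this loss, is optimal.

### 3.2 A Matching Upper Bound

Let $\mathcal S$ be the countable class of right-continuous step functions from $\mathbb R$ to the $k$-subsets of $\mathcal Y$, with finitely many breakpoints, all rational. For $S\in\mathcal S$, let $N(S)$ be the number of labels that enter the list, summed over the breakpoints. Set
$$H=\sum_{M=1}^kM^{-\max(1,\gamma)},\qquad \nu=\Big(\frac{BH}{k}\Big)^{1-\kappa}n^{-\kappa}.$$
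We always have $H\le1+\log k$, and $H\le C$ when $\alpha>1/2$. Our estimator is
$$\widehat S\in\mathop{\rm arg\,min}_{S\in\mathcal S}\ \Big\{\frac1n\sum_{i=1}^n\mathbb I\{Y_i\notin S(X_i)\}+\nu N(S)\Big\}.\tag{7}$$

This rule uses neither $s$ nor $\Lambda$, and it can be computed in polynomial time as a minimum-cost flow of $k$ units. The network has one unit-capacity node $(x,l)$ for each distinct observed input $x$ and each label $l$, with cost $-\frac1n\#\{i:(X_i,Y_i)=(x,l)\}$. Arcs join the nodes of consecutive inputs, and they cost $\nu$ when the label changes.

The main step of the analysis converts the $\binom K2$ pairwise noise conditions into a single condition, with constant proportional to $\Lambda/k$. Define
$$\omega(x,l)=|\eta_l(x)-\theta(x)|/\eta_l(x)\in[0,\infty].$$

**Lemma 5.** *For all $P\in\mathcal P$ and $t>0$,*
$$\mathbb P\{\omega(X,Y)\le t\}\le C\,\frac{\Lambda BH}{k}\,t^\gamma.$$

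**Theorem 6.** *For all $n\ge1$ and $P\in\mathcal P$, the rule (7) satisfies*
$$\mathbb E\,\mathcal E(\widehat S)\le C\,\Lambda_s(K,k)\Big(\frac{BH}{k}\Big)^{1-\kappa}n^{-\kappa}.$$

No lower bound on $\eta_l+\eta_m$ is needed here. The next two corollaries follow from Theorems 3 and 6 together with (4)–(6). In both, the implied constants depend only on $\alpha$ and $s$.

**Corollary 7.** *Let $k=1$, $\alpha\in(0,1)$ and $n\ge n_0$. The minimax excess misclassification risk satisfies*
$$\mathfrak M_n\asymp\lambda_s(K)\,B^{1-\kappa}n^{-\kappa}.$$
*Its order in $K$ is $K$ for $s\le2$, $K\mathsf a(K)$ for $s=3$, $K2^{\mathsf a(K)}$ for $s=4$, and $K\mathsf a(K)2^{\mathsf a(K)}$ for $s=5$.*

**Corollary 8.** *Let $\alpha\in(1/2,1)$ and $n\ge n_0$. Uniformly in $1\le k\le K/2$,*
$$n^{\kappa}(k/B)^{1-\kappa}\,\mathfrak M_n\asymp\Lambda_s(K,k).$$
*For $s=1$, this normalized risk lies between $cKe^{c\sqrt{\log k}}$ and $CKk^{1/3}$. Improving the order of either bound is equivalent to improving the corresponding bound in (6).*

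For stumps, the normalized risk is thus linear in $K$ for each fixed $k$. Yet no bound of the form $K(\log K)^{C}$ holds uniformly in $k$.

### 3.3 The Regret of OVO Voting

The same number controls the OVO method. Parts (i) and (ii) below are deterministic, and part (i) needs no noise condition.

**Theorem 9.** *Let $s=1$.*

*(i) Under Assumption 1, every family of stumps satisfies, with an absolute constant $C$,*
$$\mathcal E(S^{\rm ovo})\le C\,\Lambda_1(K,k)\,\log K\ \max_{l<m}R_{l,m}.$$

*(ii) There are $P\in\mathcal P$ and a family of stumps, transitive at every point, such that*
$$\mathcal E(S^{\rm ovo})=\Lambda_1(K,k)\max_{l<m}R_{l,m}>0.$$

*(iii) If $P\in\mathcal P$ and each duel minimizes the empirical risk over stumps with rational thresholds, then for all $n\ge1$,*
$$\mathbb E\,\mathcal E(S^{\rm ovo})\le C\,\Lambda_1(K,k)\,(\log K)^2\,B^{1-\kappa}n^{-\kappa}.$$

For stumps, the factor in (1) can therefore be replaced by $Kk^{1/3}\log^2K$, and the exponent $\alpha/(2-\alpha)$ by $1/(2-\alpha)$, without changing the algorithm. For bounded $k$, OVO is minimax up to $\log^2K$. By (ii), no voting rule that respects transitive outcomes has an amplification factor below $\Lambda_1(K,k)$.

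## 4 CONCLUSION

With real inputs and pairwise noise conditions, the cost of top-$k$ label ranking is governed by the maximal complexity of a $k$-level. This gives explicit sharp rates for multiclass classification. For long lists, it shows that an explicit sharp rate would solve the $k$-set problem for pseudolines, on which we prove no new bound.

Two statistical gaps remain. When $\alpha\le1/2$ and $k$ grows, Theorems 3 and 6 differ by a factor $(1+\log k)^{1-\kappa}$. Our bound for OVO exceeds the minimax lower bound by a factor $k^{1-\kappa}\log^2K$.

## APPENDIX - TECHNICAL DETAILS

Any two rankings are joined by a chain of swaps that exchanges each discordant pair once and no other pair. Hence any finite list of rankings in which each pair changes order at most $s$ times can be completed, after merging consecutive repetitions, into an $s$-sequence. Under Assumption 1, this applies to the successive values of $\sigma^*_x$ for $x\in\mathcal X$. We call the resulting $s$-sequence the *sweep* of $P$.

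### Proof of (4)

The successive top labels of an $s$-sequence form a Davenport–Schinzel sequence of order $s$ and length $e_1+1$.

Conversely, take such a word of maximal length. It uses every letter. At position $i$, rank the letters by their first occurrence at or after $i$. Place the letters with no such occurrence last, with the most recently seen first among them. A pair changes order only when it alternates in the word, hence at most $s$ times. The top label changes $\lambda_s(K)-1$ times. ∎

### Proof of Theorem 3

**Profiles.** Let $q_j=2k+1-j$ for $j\le k$, and $q_j=\frac{k^2}{4K}(2-j/K)$ for $k<j\le K$. Put $p_j=q_j/\sum_iq_i$ and $h=1/(4K)$. Since $\sum_i q_i\le3k^2$, we have
$$\bar p:=\frac{p_k+p_{k+1}}2\ge\frac1{6k},\qquad p_K\ge\frac1{12K},\qquad \frac{p_j-p_{j+1}}{p_j+p_{j+1}}\ge h\quad(j<K).$$
Let $p'$ be a positive decreasing probability vector whose gaps are all at least $h'=B^{-1/\gamma}<1$. A geometric vector with ratio $(1-h')/(1+h')$ has this property. If $B\ge(4K)^\gamma$, take $p'=p$ instead.

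Define $t$ and $w$ by
$$w=Bt^\gamma/s,\qquad 16\,n\,w\,\bar p\,t^2=1.$$
Then $t^{2+\gamma}\le sk/(nB)$, so $n\ge n_0$ gives $t^\gamma\le s/(\Lambda\bar B)$. With (3), this yields
$$t\le h,\qquad \Lambda w\le\min(1,Bh^\gamma).$$

**The family of laws.** Fix an $s$-sequence with $\Lambda$ swaps at level $k$, and let $\{a_i,b_i\}$ be the pair exchanged by the $i$-th of them. Let $X$ be uniform on $[0,1)$, and let $I_i=[(i-1)w,iw)$ for $1\le i\le\Lambda$. For $\xi\in\{-1,1\}^\Lambda$, define $P_\xi$ as follows.

- On $I_i$, the ranking is the one just before the $i$-th such swap if $\xi_i=-1$, and the one just after it if $\xi_i=1$. Ranks $k$ and $k+1$ have probabilities $\bar p(1+t)$ and $\bar p(1-t)$. Every other rank $j$ has probability $p_j$.
- On $[\Lambda w,1)$, the ranking is the last one of the sequence, with probabilities $p'$.

Because $t\le h$, the numbers $\bar p(1\pm t)$ lie in $[p_{k+1},p_k]$. So the probabilities are ordered as stated, and the claims about $\varepsilon$ hold. From left to right, the rankings appear in the order of the $s$-sequence, so Assumption 1 holds.

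On $I_i$, the pair $\{a_i,b_i\}$ has gap $t$ and every other pair has gap at least $h$. A given pair equals $\{a_i,b_i\}$ for at most $s$ indices $i$. For $u\le h'$, it follows that
$$\mathbb P\{\Delta_{l,m}(X)<u\}\le\begin{cases}0,&u\le t,\\ sw=Bt^\gamma,&t<u\le h,\\ \Lambda w\le Bh^\gamma,&u>h.\end{cases}$$
For $u>h'$ we have $Bu^\gamma>1$. Hence Assumption 2 holds and $P_\xi\in\mathcal P$.

**Assouad's argument.** On $I_i$ we have $\theta=\bar p$. By (2), the excess risk of $S$ under $P_\xi$ is at least $\sum_i\ell_i(\xi_i,S)$, where
$$\ell_i(\xi_i,S)=\bar pt\int_{I_i}\big|\{a_i,b_i\}\cap(S(x)\triangle S^*(x))\big|\,dx.$$
For every $S$, we have $\ell_i(1,S)+\ell_i(-1,S)=2w\bar pt$.

If $\xi$ and $\xi'$ differ only in coordinate $i$, then
$$\int\big(\sqrt{dP_\xi}-\sqrt{dP_{\xi'}}\big)^2=4w\bar p\,\big(1-\sqrt{1-t^2}\big)\le4w\bar pt^2=\frac1{4n}.$$
The laws of the two samples are therefore within total variation distance $1/2$. So the expectations of $\ell_i$ under $\xi$ and $\xi'$ add up to at least $w\bar pt$. Averaging over $\xi$ and summing over $i$ gives
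$$\mathfrak M_n\ge\frac{\Lambda w\bar pt}2=\frac{\Lambda}{32nt}\ge\frac\Lambda{32}\Big(\frac B{sk}\Big)^{1-\kappa}n^{-\kappa}.\qquad∎$$

**Proof of Remark 4.** Use an $s$-sequence that reverses the ranking $s$ times, and give a cell of length $w=Bt^\gamma/s$ to each of its $s\binom K2$ swaps. Take $p_j\propto2K-j$, whose gaps are at least $h$ and whose entries are at most $2/K$. In each cell, replace the probabilities of the two swapped ranks by $(1\pm t)$ times their mean. Choose $t$ so that $32nwt^2=K$. For $n$ large, the checks of Assumptions 1 and 2 and the bound on total variation are unchanged. The two candidate rankings on a cell differ, so each cell contributes at least $w/4$ to the average probability of error. The total is $\frac B4\binom K2t^\gamma$, as claimed. ∎

### Proof of Lemma 5

We first compare the levels near $k$ with $\Lambda$ itself. The proof uses random sampling in the manner of Clarkson and Shor (1989).

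**Lemma 10.** *Consider an $s$-sequence and an integer $M\ge1$, and assume that $M\le k$ or $s=1$. There are integers $j^-\in[k-2M,k-M]$ and $j^+\in[k+M,k+2M]$ such that $e_{j^-}+e_{j^+}\le C\Lambda$, where $C$ is absolute.*

**Proof.** Put $M'=2M$. By averaging, it suffices to prove that
$$E:=\sum_{|j-k|\le M'}e_j\le CM\Lambda.$$
Deleting some labels leaves an $s$-sequence on the $K'$ remaining ones. Call a level $j'$ of that sequence *admissible* if $j'\le k$ and $K'-j'\le K-k$. An admissible level carries at most $\Lambda$ swaps, because adding motionless labels at the top and bottom turns it into level $k$ of an $s$-sequence on $K$ labels.

*Case 1: $M'\le k/16$.* Delete each label independently with probability $8M'/k\le1/2$. Fix a swap at a level $j$ with $|j-k|\le M'$. There are between $7k/8$ and $9k/8$ labels above the swapped pair, and at least $7k/8$ below it. Let $Z$ and $Z'$ be the numbers deleted above and below. Both are binomial with mean at least $7M'$, and $\mathbb EZ\le9M'$.

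By Chebyshev's inequality, each of the events $\{Z<M'\}$ and $\{Z'<M'\}$ has probability at most $7/36<1/5$. By Markov's inequality, $\{Z>45M'\}$ has probability at most $1/5$. So, with probability at least $\frac14\cdot\frac25$, both swapped labels survive and none of these three events occurs. The swap then lies at level $j-Z\in[k-46M',k]$, and this level is admissible. Taking expectations gives $E/10\le(46M'+1)\Lambda$.

*Case 2: $k/16<M'\le2k$.* Keep each label independently with probability $1/8$, and fix a swap at a level $j\le3k$. By Markov's inequality, $k$ or more labels are kept above the pair with probability at most $3/8$. Likewise, $K-k$ or more are kept below it with probability at most $1/4$. The swap thus survives at an admissible level with probability at least $3/512$. Hence $3E/512\le k\Lambda\le16M'\Lambda$.

*Case 3: $M>k$ and $s=1$.* We use the classical bound on the first levels (Alon and Győri, 1986). For a label $b$, count the labels that were initially above $b$ and are still above it. This count never increases, and it drops by one whenever $b$ moves up. Just before $b$ moves up at level $j$, it is at most $j$. So $b$ moves up at most $3M$ times at levels $j\le3M$. By (3), $E\le3MK\le6M\Lambda$. ∎

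We now prove Lemma 5. Since $\Lambda BH/k\ge1$, we may assume $t\le1/4$. By continuity of its right-hand side, Assumption 2 also holds for the events $\{\Delta_{l,m}\le u\}$. Let
$$m(x)=\#\{l:|\eta_l(x)-\theta(x)|\le2t\theta(x)\}.$$
If $\omega(x,l)\le t$, then $\eta_l(x)\le2\theta(x)\le2/k$, and $l$ is counted in $m(x)$.

The counted labels have consecutive ranks. Ranks $k$ and $k+1$ are the closest to $\theta$ and are equally close, so $m(x)\ne1$. Therefore
$$\mathbb P\{\omega(X,Y)\le t\}\le\frac2k\,\mathbb E\min(m(X),k)\le\frac4k\sum_{M=1}^k\mathbb P\{m(X)>M\}.\tag{8}$$

Fix $M\le k$ and apply Lemma 10 to the sweep of $P$. Let $Q_M$ be the set of pairs whose two labels have ranks in $(j^-,j^+]$ in one and the same ranking of the sweep. This window holds at most $4M$ labels, and a label enters it only through a swap at level $j^-$ or $j^+$. Hence
$$|Q_M|\le8M^2+4M(e_{j^-}+e_{j^+})\le CM\Lambda.$$

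Suppose that $m(x)>M$. Choose $M+1$ counted labels with consecutive ranks that include $k$ and $k+1$. Their ranks lie in $(k-M,k+M]$, so all their pairs belong to $Q_M$. Their probabilities lie in an interval of length $4t\theta$, and any two of them add up to at least $\theta$. This has two consequences at $x$:

- At least $M^2/2$ pairs of $Q_M$ have gap at most $4t$.
- The $M$ gaps between consecutive chosen labels add up to at most $4t$, so at least $M/2$ pairs of $Q_M$ have gap at most $8t/M$.

Apply Markov's inequality and Assumption 2 to each of these counts:
$$\mathbb P\{m(X)>M\}\le|Q_M|\,B\,\min\Big\{\frac{2(4t)^\gamma}{M^2},\ \frac{2(8t/M)^\gamma}{M}\Big\}\le C\Lambda Bt^\gamma M^{-\max(1,\gamma)}.$$
Substituting this into (8) proves the lemma. ∎

### Proof of Theorem 6

Let $P_n$ be the empirical measure. We use two standard inequalities, both with absolute constants.

**(a)** Let $\mathcal C$ be a countable class of subsets of a set $D$, with VC dimension at most $V$, where $V\ge1$. Suppose that each member has measure at most $v$. With $L=\log(e+P(D)/v)$,
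$$\mathbb E\sup_{A\in\mathcal C}|P_n(A)-P(A)|\le C\big(\sqrt{vVL/n}+VL/n\big).$$
This is the local maximal inequality for VC classes with envelope $\mathbb I_D$ (Giné and Koltchinskii, 2006, Section 3; Chernozhukov et al., 2014, Corollary 5.1).

**(b)** Let $Z=\sup_f|(P_n-P)f|$ over a countable class of functions with $|f|\le1$ and $Pf^2\le v$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$Z\le C\big(\mathbb EZ+\sqrt{vu/n}+u/n\big).$$
This is Talagrand's (1996) inequality.

The next lemma gives a deviation bound with no logarithmic factor. Its partition by noise level is the device used by Hanneke et al. (2026) for binary classification.

**Lemma 11.** *Let $\omega\ge0$ satisfy $P\{\omega\le t\}\le Gt^\gamma$ for all $t>0$, where $G\ge1$. Let $A^*$ be a measurable set, and let $\mathcal A$ be a countable class with VC dimension at most $V$, where $V\ge1$. Assume that $\int_{A\triangle A^*}\omega\,dP\le\delta$ for all $A\in\mathcal A$. Put*
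$$r=G^{1-\kappa}(V/n)^\kappa,\qquad Z=\sup_{A\in\mathcal A}|(P_n-P)(\mathbb I_A-\mathbb I_{A^*})|.$$
*There is a constant $C_0=C_0(\alpha)$ such that, whenever $\delta\ge C_0r$,*
$$\mathbb P\{Z>\delta/4\}\le e^{-\delta/(C_0r)}.$$

**Proof.** Let $\tau=(V/(nG))^{1-\kappa}$, so that $r=G\tau^{1+\gamma}=V/(n\tau)$. We take $C_0\ge8$. If $\tau>1$, then $r>1$ and $Z\le2\le\delta/4$.

Otherwise, let $J\ge1$ be the least integer with $2^J\tau>1$. Partition the space into
$$D_0=\{\omega\le\tau\},\qquad D_j=\{2^{j-1}\tau<\omega\le2^j\tau\}\ \ (0<j<J),\qquad D_J=\{\omega>2^{J-1}\tau\}.$$
For $0\le j\le J$ and $A\in\mathcal A$, we have
$$P(D_j)\le G(2^j\tau)^\gamma=2^{j\gamma}r/\tau,\qquad P\big((A\triangle A^*)\cap D_j\big)\le v_j:=2^{1-j}\delta/\tau.$$
The first bound uses $G\ge1$ when $j=J$. The second uses $\delta\ge r$ when $j=0$.

Apply (a) to the classes $\{(A\setminus A^*)\cap D_j\}$ and $\{(A^*\setminus A)\cap D_j\}$, each of VC dimension at most $V$. Here
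$$L\le C(j+1),\qquad v_jV/n=2^{1-j}\delta r,\qquad V/n=r\tau\le2^{1-j}r.$$
Summing over $j$ gives $\mathbb EZ\le C\sqrt{\delta r}$.

We also have $P(A\triangle A^*)/n\le4\delta/(n\tau)\le4\delta r$ and $1/n\le r$. Apply (b) with $u=\delta/(C_0r)$. With probability at least $1-e^{-u}$,
$$Z\le C\sqrt{u\delta r}=C\delta/\sqrt{C_0}.$$
This is at most $\delta/4$ for $C_0$ large enough. ∎

We turn to Theorem 6. Associate with a list rule $S$ the set $A_S=\{(x,l):l\in S(x)\}$, and put $A^*=A_{S^*}$. By (2),
$$\mathcal E(S)=P(A^*)-P(A_S)\ge\int_{A_S\triangle A^*}\omega\,dP.$$

Order $\mathbb R\times\mathcal Y$ by label first and by $x$ second. For $S\in\mathcal S$, the set $A_S$ is then a union of at most $k+N(S)$ intervals. Such a union cannot pick out every other point, starting with the first, from $2(k+N(S))+1$ ordered points. So the class $\{A_S:N(S)\le N\}$ has VC dimension at most $2(k+N)$, with no factor $\log K$.

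Set $\rho=\Lambda\nu$ and $\mathcal E'(S)=\mathcal E(S)+\nu N(S)$. The sweep of $P$ has at most $\Lambda$ swaps at level $k$. Hence, almost surely, some $S\in\mathcal S$ with $N(S)\le\Lambda$ agrees with $S^*$ at every $X_i$. Comparing $\widehat S$ with this rule in (7) gives
$$\mathcal E'(\widehat S)\le\rho+(P_n-P)(\mathbb I_{A_{\widehat S}}-\mathbb I_{A^*}).\tag{9}$$

Let $\delta=u\rho$ with $u\ge4$, and let $\mathcal A=\{A_S:S\in\mathcal S,\ \mathcal E'(S)\le\delta\}$. The rules in this class satisfy $N(S)\le u\Lambda$, so by (3) we may take $V=4u\Lambda$ in Lemma 11. By Lemma 5, we may take $G=C\Lambda BH/k$. Then
$$r=G^{1-\kappa}(V/n)^\kappa=Cu^\kappa\rho,\qquad \delta/r=u^{1-\kappa}/C.$$
Since $\kappa<1$, Lemma 11 applies for all $u\ge u_0(\alpha)$. Together with (9), it gives
$$\mathbb P\{u\rho/2<\mathcal E'(\widehat S)\le u\rho\}\le\mathbb P\{Z>\delta/4\}\le\exp(-cu^{1-\kappa}).$$
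Multiplying by $u\rho$ and summing over $u=2^iu_0$, $i\ge0$, yields $\mathbb E\,\mathcal E'(\widehat S)\le C\rho$. ∎

### Proof of Theorem 9

**Part (i).** Fix $x\in\mathcal X$. Let $T_j$ be the set of the $j$ likeliest labels at $x$, and let $S=S^{\rm ovo}(x)$. A *$j$-mistake* is a pair with one label in $T_j$ and one outside, whose duel at $x$ is won by the label outside. Put
$$U=T_j\setminus S,\qquad U'=S\setminus T_j,$$
$$d_j=\min(|U|,|U'|),\qquad m_j=\max(|U|,|U'|)=d_j+|j-k|.$$
Since $d_j=\min(j,k)-|S\cap T_j|$, summation by parts gives
$$\sum_{l\in T_k}\eta_l-\sum_{l\in S}\eta_l=\sum_{j=1}^{K-1}(\eta_{(j)}-\eta_{(j+1)})\,d_j.\tag{10}$$

*Step 1. If $d_j\ge1$, there is a set $F$ of $j$-mistakes with $d_jm_j/16\le|F|\le m_j^2$ in which each label occurs at most $m_j$ times.*

This is a degree count of the kind used by Balcan et al. (2008). Reversing the true ranking and all duels, and passing to the complements of $S$ and $T_j$, exchanges $U$ and $U'$. So we may assume $|U|=m_j$.

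Let $\deg(a)$ be the number of $j$-mistakes that contain $a$. For $a\in U$, let $\operatorname{win}(a)$ be its number of victories within $U$. A label $a\in U$ has at most $j-1-\operatorname{win}(a)+\deg(a)$ defeats, and a label $b\in U'$ has at least $j-\deg(b)$. Since $b\in S$ and $a\notin S$,
$$\deg(a)+\deg(b)\ge1+\operatorname{win}(a).$$
Among any $p$ labels, one beats at least $(p-1)/2$ of the others. Hence at least $m_j/2$ labels $a\in U$ satisfy $1+\operatorname{win}(a)\ge m_j/4$.

It follows that either every label of $U'$ has degree at least $m_j/8$, or at least $m_j/2$ labels of $U$ do. In both cases, pick $\lceil d_j/2\rceil$ such labels on the same side, and $\lceil m_j/8\rceil$ mistakes for each of them. These mistakes form $F$.

*Step 2. For each integer $1\le M\le2K$, there is a set $Q'_M$ of at most $CM\Lambda$ pairs, independent of $x$ and $j$, with the following property. Whenever $d_j\ge1$ and $m_j\le M$, the set $Q'_M$ contains at least $d_jm_j/16$ of the $j$-mistakes at $x$.*

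Given a finite family of half-lines, define its *$u$-selection* to consist of the $u$ largest left half-lines and the $u$ largest right half-lines, or all of them if there are fewer. Half-lines of one direction are nested. So a point that lies in at least $u'$ members of the family, where $u'\le u$, lies in at least $u'$ selected members.

Apply Lemma 10 to the sweep of $P$, and cut the sweep at every $M$-th swap among those at levels $j^\pm$. By (3), this gives at most $1+C\Lambda/M\le C\Lambda/M$ blocks.

Within a block, call a label *middle* if its rank lies in $(j^-,j^+]$ at some time. There are at most $5M$ middle labels. Every other label is either *high*, with rank at most $j^-$ throughout the block, or *low*, with rank greater than $j^+$ throughout. For each block, put the following pairs into $Q'_M$:

1. all pairs of middle labels;
2. for each middle label $a$, the pairs given by the $M$-selection of the half-lines $\{x:a\text{ beats }b\}$, with $b$ high;
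3. for each middle label $a$, the pairs given by the $M$-selection of the half-lines $\{x:b\text{ beats }a\}$, with $b$ low;
4. the pairs given by the $M^2$-selection of the half-lines $\{x:b\text{ beats }a\}$, with $a$ high and $b$ low.

This adds at most $35M^2$ pairs per block, so $|Q'_M|\le CM\Lambda$.

Now take $x$ and $j$ with $d_j\ge1$ and $m_j\le M$, and consider a block that contains $\sigma_x^*$. Since $|j-k|\le M$, the high labels lie in $T_j$ and the low labels lie outside it. So each pair of $F$ belongs to exactly one of the families above, before selection.

All pairs of $F$ of type 1 are in $Q'_M$. Suppose that the family of type 2 attached to $a$ contains $u'\ge1$ pairs of $F$. Then $a\notin T_j$, and $u'\le M$ by Step 1. At least $u'$ selected half-lines of this family contain $x$, and each corresponds to a $j$-mistake. Type 3 is symmetric. Type 4 follows in the same way, because $|F|\le M^2$. The families are disjoint, so $Q'_M$ contains at least $|F|$ of the $j$-mistakes.

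*Step 3.* Let $M$ range over the powers of two below $2K$. If $d_j\ge1$, apply Step 2 to the value of $M$ with $M/2<m_j\le M$. For every $j$, we obtain
$$d_j\le\sum_M\frac{32}M\,\#\{j\text{-mistakes in }Q'_M\}.$$
Insert this into (10). For a given pair $\{a,b\}$, the differences $\eta_{(j)}-\eta_{(j+1)}$ over the indices $j$ that separate $a$ from $b$ add up to $|\eta_a-\eta_b|$. Integrating over $x$ therefore gives
$$\mathcal E(S^{\rm ovo})\le\sum_M\frac{32}M\sum_{\{a,b\}\in Q'_M}R_{a,b}\le C\Lambda\log K\,\max_{l<m}R_{l,m}.$$

**Part (ii).** Take a law $P_\xi$ from the proof of Theorem 3, and use the optimal duels of $P_{-\xi}$, extended as constants on each side of $[0,1)$. They are stumps, and they are transitive everywhere. Since $s=1$, the $\Lambda$ pairs $\{a_i,b_i\}$ are distinct. Each has regret $2w\bar pt$, and all other pairs have regret zero. The excess top-$k$ risk is $2\Lambda w\bar pt$.

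**Part (iii).** Fix $l<m$. For a stump $g$, let $A_g$ be the set of points $(x,y)$ such that $y$ wins the duel at $x$, and let $A^*$ be the corresponding set for $g^*_{l,m}$. Each $A_g$ is a union of two intervals, so these sets form a class of VC dimension at most $4$. With $\omega(x,y)=\Delta_{l,m}(x)$, the regret of $g$ equals
$$P(A^*)-P(A_g)=\int_{A_g\triangle A^*}\omega\,dP.$$

The empirical risk minimizer $\widehat g$ maximizes $P_n(A_g)$, and almost surely some rational stump agrees with $g^*_{l,m}$ on the sample. Hence
$$R_{l,m}\le(P_n-P)(\mathbb I_{A_{\widehat g}}-\mathbb I_{A^*}).$$
Apply Lemma 11 to the stumps of regret at most $\delta$, with $G=B$ and $r=B^{1-\kappa}(4/n)^\kappa$. For $\delta\ge C_0r$, it gives
$$\mathbb P\{\delta/2<R_{l,m}\le\delta\}\le e^{-\delta/(C_0r)}.$$
Summing over dyadic values of $\delta$ gives $\mathbb P\{R_{l,m}>uC_0r\}\le e^{-u}$ for $u\ge1$. By the union bound, $\mathbb E\max_{l<m}R_{l,m}\le Cr\log K$. Part (i) completes the proof. ∎
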